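# Policy Learning for Robust POMDPs Is PSPACE-Hard with an Almost Perfect Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained in a simulator meets two imperfections at deployment: the real dynamics differ from the simulated ones, and its sensor sometimes misreports the state. Each is manageable alone. Rectangular robust MDPs can be solved in polynomial time, and POMDPs with an informative sensor in quasi-polynomial time. We prove that the combination is as hard as a general POMDP. For every $f$-divergence ball of positive radius that is not the whole simplex, and every sensor error rate $\eta>0$, robust planning to inverse polynomial accuracy is PSPACE-hard, and near-optimal policies need exponentially many memory states. At constant per-step accuracy there is a dichotomy. Superlinear divergences such as KL and $\chi^2$ allow no nontrivial approximation, while all others, including total variation, have a polynomial-time approximation scheme. Rare attacks on the sensor of a fully observed MDP also make planning PSPACE-hard. On the positive side, if the sensor occasionally certifies the state, a robust policy can be learned from a generative model with polynomially many samples in quasi-polynomial time.

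## 1 Introduction

Policies for vehicles and medical devices are usually trained in simulation, since mistakes in the real system are costly. A robust Markov decision process (RMDP) accounts for simulator error by letting an opponent perturb the transitions. When each state-action pair is perturbed separately, dynamic programming solves the problem (Iyengar 2005; Nilim and El Ghaoui 2005).

Real agents also observe the state imperfectly. Li et al. (2022) study robust learning from a mismatched generative model and extend their method to robust partially observable MDPs (RPOMDPs). Their extension assumes known parameters and solves a zero-sum game on the tree of histories, whose size is exponential in the horizon. It leaves open when a robust policy can be found efficiently.

Some assumption is needed, because general POMDPs are PSPACE-hard (Papadimitriou and Tsitsiklis 1987). Without perturbations, an informative sensor is enough. Golowich, Moitra, and Rohatgi (2023) show that a logarithmic window of observations then suffices, which gives quasi-polynomial planning. Perturbing the transitions leaves the sensor equally informative, so one would expect their result to have a robust version. We show that it does not.

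**Our Contributions.** The table summarizes the complexity of planning to inverse polynomial accuracy.

| What the agent sees | No mismatch | With mismatch |
|---|---|---|
| The state, misread with probability at most $\eta$ | quasi-polynomial | **PSPACE-hard** (Theorem 1) |
| A certificate of the state with constant probability | quasi-polynomial | quasi-polynomial (Theorem 3) |
| The state, one step late | polynomial | polynomial (Theorem 4) |
| The state, two steps late | polynomial | **NP-hard** (Theorem 4) |
| The state, with the mismatch in the sensor | polynomial | **PSPACE-hard** (Theorem 5) |

Theorem 1 also gives an unconditional memory lower bound. Under the Exponential Time Hypothesis (ETH), it shows that searching the history tree is optimal up to a constant in the exponent. Theorem 2 gives the dichotomy at constant accuracy. Theorem 6 shows that the problem is still NP-hard if the perturbation is fixed before the episode.

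## 2 Problem Formulation

### 2.1 Partially Observable Markov Decision Process (POMDP)

A POMDP has disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$, an initial distribution $\mu$, transitions $P(s,a)$, rewards $r(s,a)\in[0,1]$, and a sensor $\Omega(o\mid s)$. At depth $h$ the agent receives a reading $o_h\sim\Omega(\cdot\mid s_h)$ and chooses an action. Rewards are not shown to it. Policies may be randomized and may depend on all past readings and actions. Action sets may depend on the depth.

Let $S,A,O$ be the numbers of states, actions and readings, and let $N=\max\{S,A,O,H\}$.

A sensor is **$\eta$-accurate** if its readings are states and $\Omega(s\mid s)\ge1-\eta$ for every $s$. Such a sensor satisfies $\|\Omega^\top(b-b')\|_1\ge(1-2\eta)\|b-b'\|_1$ for all distributions $b,b'$. For $\eta<1/2$, this is the observability condition of Golowich et al.

### 2.2 Robust POMDP (RPOMDP)

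A constraint $\mathcal C$ assigns to each distribution $p$ a compact convex set of distributions $\mathcal C(p)\ni p$. After each action, an opponent who sees the history chooses the law of the next state from $\mathcal C(P(s_h,a_h))$. This is the usual dynamic model of an RPOMDP (Osogami 2015).

We write $\widetilde V^\pi$ for the worst-case expected total reward of $\pi$, and $\widetilde V^*=\max_\pi\widetilde V^\pi$. A policy is $\epsilon$-optimal if $\widetilde V^\pi\ge\widetilde V^*-\epsilon$.

Our algorithms assume that linear functions can be minimized over $\mathcal C(p)$ in polynomial time. Our reductions assume that the constants attached to $\mathcal C$ are polynomial-time computable. We ignore the negligible error from rounding rewards to polynomially many bits.

### 2.3 A Simple Case for Intuition

Take a CNF formula with $m$ clauses, and let the agent set one variable per step. Each step draws a *token* $x_h=(i,\sigma)$, consisting of a uniform clause index and a uniform sign. Define
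$$\chi_j(i,\sigma)=\sigma\,\mathbb I[i=j],\qquad \operatorname{sgn}(i,\sigma)=\sigma .$$
The state holds the last two tokens. Suppose for now that the agent sees a token only after it has left the state.

At the last step the agent is charged $\operatorname{sgn}(x_H)/m$. The charge has mean zero in the simulator, but the opponent can bias the sign. To protect itself, the agent may bet on one clause $j$ at each step. It receives $\chi_j(x_h)$ and pays $\chi_j(x_{h-1})$. The payment is waived if its previous move satisfies clause $j$.

A uniformly random bet at the last step cancels the charge in expectation and passes the risk to $x_{H-1}$. Earlier bets pass it further back. The share of clause $j$ disappears at a move that satisfies $j$, so a satisfying assignment removes all risk.

Conversely, the opponent can bias the signs of exactly the clauses that are still unsatisfied. Then every bet is fair, and the charge has positive mean unless all clauses are satisfied. The list of unsatisfied clauses has $2^m$ possible values. It is stored in the opponent's probabilities, while the state space stays small.

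## 3 Methodology

### 3.1 RPOMDP as a Two-player Zero-sum Game

For a policy $\pi$ that starts at depth $h$, let $W^\pi(s)$ be its worst-case reward from $s\in\mathcal S_h$. For a vector $b\ge0$, let $U_h(b)=\max_\pi\sum_s b(s)W^\pi(s)$. Then $U_h$ is convex and positively homogeneous, and $\widetilde V^*=U_1(\mu)$.

The *realization plan* of $\pi$ lists, for each sequence of readings and actions, the product of the action probabilities along it. The following lemma is known in substance (Koller, Megiddo, and von Stengel 1996; Osogami 2015).

**Lemma 1.** *$W^\pi(s)$ is concave in the realization plan. Over $L$ depths, either $\sum_s b(s)W^\pi(s)$ or $\min_sW^\pi(s)$ can be maximized to error $\epsilon$ in time $N^{O(L)}\operatorname{polylog}(1/\epsilon)$. With $b^o(s)=b(s)\Omega(o\mid s)$ and $U_{H+1}=0$,*
$$U_h(b)=\sum_o\max_a\Big[\sum_s b^o(s)r(s,a)+\min_{q_s\in\mathcal C(P(s,a))}U_{h+1}\Big(\sum_s b^o(s)q_s\Big)\Big].\tag{1}$$

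### 3.2 Construction for General Constraints

**Assumption 1.** *There are constants $u\in[0,1)$ and $\rho\in(0,1]$ such that, for every $p$:*

1. *Every $q\in\mathcal C(p)$ puts mass at least $1-u$ on the support of $p$.*
2. *If $u>0$, then $(1-u)p+u\nu\in\mathcal C(p)$ for every distribution $\nu$. If $u=0$, then $\mathcal C(p)$ contains every distribution $q$ with $|q-p|\le\rho p$ entrywise.*

This covers $f$-divergence balls. Let $f\ge0$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Put $f'(\infty)=\lim_{t\to\infty}f(t)/t$ and
$$D_f(q\|p)=\sum_{p(s)>0}p(s)f\big(q(s)/p(s)\big)+f'(\infty)\,q(\{p=0\}).$$
Given a positive radius, let $u$ be the largest $t\in[0,1]$ for which $f(1-t)+tf'(\infty)$ is at most that radius.

Jensen's inequality gives part 1. Part 2 follows from $f(x+y)\le f(x)+yf'(\infty)$ when $u>0$, and from continuity at $1$ when $u=0$. If $u=1$, the ball is the whole simplex. We have $u=0$ exactly when $f$ is superlinear, meaning $f'(\infty)=\infty$.

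**Formula games.** A formula game has $m\ge2$ clauses and rounds $h=1,\dots,H-1$. In a player round, the player chooses a move $z_h$ from a finite set. In a coin round, $z_h\in\{\pm1\}$ is a fair public coin. A table $d_h(j,z)$ equals $0$ if move $z$ satisfies clause $j$, and $1$ otherwise. Put
$$v_h(j)=\prod_{t<h}d_t(j,z_t).$$
The player wins if $v_H=0$. In a *yes-instance*, some strategy wins for all coin outcomes. In a *no-instance*, every strategy wins with probability at most $1/2$.

Distinguishing the two is PSPACE-hard. Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir 1992). Write the verifier's final test as a CNF formula, and let the player set its auxiliary variables in the last rounds.

We now turn a formula game into an RPOMDP. The difficulty beyond Section 2.3 is that an accurate sensor usually shows the agent how a bet will turn out. We therefore pay the agent to report its posterior, and divide each bet by the reported probability.

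**States and transitions.** Let $X=[m]\times\{\pm1\}$, $n=2m$ and $Y=X\cup\{\bot\}$. Set $\chi_j(\bot)=0$ and $\chi_0=0$. A state is $(c,y,x)$, where $c$ is an action of the previous depth, $y\in Y$ and $x\in X$. Under action $a$, the simulator moves to $(a,x,x')$ with $x'$ uniform.

Initially $c$ is a dummy symbol, $y_1=\bot$, and $x_1$ has law $(1+\theta\operatorname{sgn})/n$. The number $\theta$ is fixed below.

**Sensor.** The sensor shows $c$ exactly. It shows $x$ and $y$ through independent symmetric channels on $X$ and $Y$:
$$\Pr(\tilde x\mid x)\propto1+k\,\mathbb I[\tilde x=x],\qquad \Pr(\tilde y\mid y)\propto1+k\,\mathbb I[\tilde y=y].$$
With $k=\lceil2n/\eta\rceil$, it is $\eta$-accurate.

**Reference process.** Let $\bar{\mathbb P}$ be the process in which the $x_h$ are independent and uniform, $c_h=a_{h-1}$, and $y_1=\bot$. For $h\ge2$, $y_h$ independently equals $\bot$ with probability $u$, and equals $x_{h-1}$ otherwise.

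Under $\bar{\mathbb P}$, the posteriors of $x_h$ and $y_h$ given the readings through depth $h$ are
$$b_h(x)=\frac{1+k\,\mathbb I[x=\tilde x_h]}{n+k},\qquad b'_h(y)\propto\big(1+k\,\mathbb I[y=\tilde y_h]\big)\cdot\begin{cases}(1-u)\,b_{h-1}(y),&y\in X,\\ u,&y=\bot,\end{cases}$$
except that $b'_1$ is the point mass at $\bot$. At each depth, $b_h$ has $n$ possible values and $b_h'$ has at most $n(n+1)$.

There is an integer $K=\operatorname{poly}(m)$ with two properties. Every nonzero entry of these vectors is at least $1/K$. Distinct values of the same posterior are at Euclidean distance at least $1/K$.

Only the separation of the values of $b'_h$, for $h\ge2$, needs an argument. Each value gives $X$ inverse polynomial mass. Conditioned on $X$, its entries are fractions with denominator at most $(n+k)^2$. This conditional law shows whether $\tilde y_h=\bot$ and determines the whole vector. Distinct values therefore have conditional laws at least $(n+k)^{-4}$ apart.

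**Actions.** An action is $a=(b,b',j,z)$.

- The *report* $(b,b')$ ranges over the possible values of $b_h$ and $b_h'$. It is *true* if it equals $(b_h,b'_h)$, as computed from the readings.
- The index $j\in\{0,\dots,m\}$ selects a bet, with $0$ meaning no bet. At depth $1$ we require $j=0$.
- The move is $z$. In a coin round it must equal the sign of the mode of $b$. There is no move at depth $H$.

Put $\phi(a)=1/b'(\bot)$ if $u>0$, and $\phi(a)=1$ if $u=0$. Let $\phi_h$ be its value for the true report.

**Rewards.** Let $\operatorname{Br}(b,x)=1+2b(x)-\|b\|_2^2\in[0,2]$ be the quadratic score of Brier (1950). Set
$$\beta=\frac1{24K^4},\qquad\theta=\min\Big\{\rho,\frac1{1000\,mKH^2}\Big\},\qquad g=\frac{\beta\theta}m .$$
The reward at depth $h$ is $r_h^{\rm new}+r_h^{\rm old}$, where
$$r_h^{\rm new}=\operatorname{Br}(b,x)+\beta\,\phi(a)\,\frac{\chi_j(x)-\mathbb I[h=H]\operatorname{sgn}(x)/m}{b(x)},$$
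$$r_h^{\rm old}=\operatorname{Br}(b',y)+3\,\mathbb I[y\ne\bot]-\beta\,\phi(c)\,d_{h-1}(j,z(c))\,\frac{\chi_j(y)}{b'(y)} .$$
Here $z(c)$ is the move in $c$, and the last term is $0$ whenever $\chi_j(y)=0$.

We call the terms containing $\beta$ the *bet terms*, and the others the *score terms*. The absolute values of the bet terms at one depth sum to at most $3\beta K^2\le1$. Rewards thus lie in $[-1,8]$. We work in these units and apply $r\mapsto(r+1)/9$ at the end.

Let $B$ be the expected total of the score terms under $\bar{\mathbb P}$ with true reports. It is computable in polynomial time.

### 3.3 Theoretical Analysis

A *finite-state controller* chooses its action and its next memory state as a randomized function of the depth, its current memory state and the current reading.

**Theorem 1.** *Let $\mathcal C$ satisfy Assumption 1, and fix $\eta\in(0,1/2)$. There is a constant $c_0$ such that the following hold for RPOMDPs with an $\eta$-accurate sensor and $\epsilon=N^{-c_0}$.*

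*(a) Approximating $\widetilde V^*$ within $\epsilon$ is PSPACE-hard.*

*(b) Suppose that a learner, given the model or a generative model, outputs an $\epsilon$-optimal policy with probability at least $9/10$. If training and execution take quasi-polynomial time, then PSPACE has randomized quasi-polynomial algorithms.*

*(c) Under ETH, $\widetilde V^*$ cannot be approximated within $\epsilon$ in time $N^{o(H)}$.*

*(d) There are instances with $N=\operatorname{poly}(H)$ on which every $\epsilon$-optimal finite-state controller has $2^{\Omega(H)}$ memory states.*

*Proof.* The first two steps state lemmas that are proved in Appendix A. The third draws the conclusions.

**Step 1.** A winning strategy protects the agent against every opponent.

**Lemma 2.** *In a yes-instance, some policy earns at least $B$ against every opponent, whatever the law of $x_1$.*

**Step 2.** One opponent forces the agent to play the formula game. Let $\mathsf{Win}$ be the event that all reports are true and $v_H=0$. Let $\operatorname{win}(\pi)$ be its probability under $\bar{\mathbb P}$ and $\pi$.

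**Lemma 3.** *There is an opponent against which every policy $\pi$ earns at most $B-g\,(0.98-\operatorname{win}(\pi))$. If $u=0$, this holds even when the agent is also shown $x_1,\dots,x_{h-2}$ at depth $h$.*

**Step 3.** Under $\bar{\mathbb P}$, the sign of $\tilde x_h$ is a fair coin independent of the past. A player of the formula game can therefore simulate the reference process, use the game's coins as these signs, and copy the moves of $\pi$. That player wins whenever $\mathsf{Win}$ occurs. Hence $\operatorname{win}(\pi)\le1/2$ in a no-instance.

The value is thus at least $B$ in a yes-instance, and at most $B-0.48g$ in a no-instance. Choose $c_0$ so that $N^{-c_0}\le g/100$. Error $\epsilon$ after rescaling is error at most $0.09g$ in our units. This proves (a).

In a yes-instance, the lemmas show that every $\epsilon$-optimal policy has $\operatorname{win}(\pi)\ge0.89$. Run the learner, and then run its policy in the reference process. The event $\mathsf{Win}$ has probability at least $0.8$ in a yes-instance and at most $0.5$ in a no-instance. This proves (b).

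ETH states that 3-SAT on $\ell$ variables has no $2^{o(\ell)}$-time algorithm. Given such a formula, let each move set $\lceil\log_2\ell\rceil$ variables. Then $N=\operatorname{poly}(\ell)$ and $H=O(\ell/\log\ell)$, so $N^{o(H)}=2^{o(\ell)}$. This proves (c).

For (d), take $\ell$ coin rounds followed by $\ell$ player rounds, with $2\ell$ clauses expressing $z_{\ell+i}=z_i$. This is a yes-instance with $H=2\ell+1$. Consider a controller with $M$ memory states. Under $\bar{\mathbb P}$, everything after depth $\ell$ depends on the past only through the memory, $a_\ell$ and $x_\ell$. This triple has at most $MAn$ values, so the controller reproduces the $\ell$ signs with probability at most $MAn2^{-\ell}$. Hence $M\ge0.89\cdot2^\ell/(An)$. ∎

## 4 Cases and Extensions

The proofs for this section are in Appendix B.

### 4.1 Constant Accuracy per Step

**Theorem 2.** *Let $\mathcal C$ satisfy Assumption 1, and fix $\eta,\delta\in(0,1/2)$.*

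*(a) If $u=0$, it is PSPACE-hard to distinguish $\widetilde V^*\ge(1-\delta)H$ from $\widetilde V^*\le\delta H$. This holds with an $\eta$-accurate sensor and with rewards that are determined by the readings.*

*(b) If $u>0$, then for every sensor a $\delta H$-optimal policy can be computed in time $N^{O(1/(u\delta))}$.*

Unless P equals PSPACE, an $f$-divergence ball therefore has a polynomial-time approximation scheme exactly when $f'(\infty)<\infty$. Total variation and Hellinger balls have one, while KL and $\chi^2$ balls do not.

### 4.2 Learning with a Certifying Sensor

A reading *certifies* $s$ if no other state of the same layer can emit it. A sensor is **$\gamma$-certifying** if every state emits a certifying reading with probability at least $\gamma$. An erasure channel is an example.

Suppose that $P$ is available only through a generative model and that the other parameters are known. We use a consequence of the Lipschitz condition of Li et al.: each $q\in\mathcal C(p)$ is within $\ell_1$ distance $(1+\lambda)\|p-p'\|_1$ of $\mathcal C(p')$.

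**Theorem 3.** *Under this condition, for every sensor and $\epsilon\in(0,H)$,*
$$O\big((1+\lambda)^2H^4(S+\log(SA/\delta'))/\epsilon^2\big)$$
*samples per state-action pair suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta'$. If the sensor is $\gamma$-certifying, the policy can be computed from the empirical model in time $N^{O(\gamma^{-1}\log(2H/\epsilon))}$.*

### 4.3 Delayed Observations

With delay $d$, the agent at depth $h$ knows $s_1,\dots,s_{h-d}$ and its own past actions. Without mismatch, a constant delay is handled in polynomial time by appending the last $d$ actions to the state.

**Theorem 4.** *Robust planning with delay $1$ takes polynomial time. With delay $2$ and any constraint satisfying Assumption 1, approximating the value to inverse polynomial accuracy is NP-hard.*

### 4.4 Mismatch in the Sensor

Now leave the transitions unperturbed, and let the simulator be fully observed. At deployment, the opponent sees the history and the current state. It chooses the law of the reading, which must be correct with probability at least $1-\eta$. This is a total variation ball around the perfect sensor.

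**Theorem 5.** *For every rational $\eta\in(0,1/2)$, approximating the robust value in this model to inverse polynomial accuracy is PSPACE-hard.*

### 4.5 Perturbations Fixed in Advance

**Theorem 6.** *Let $\mathcal C$ be an $f$-divergence ball satisfying Assumption 1, and fix $\eta\in(0,1/2)$. Suppose that the opponent must choose one element of each $\mathcal C(P(s,a))$ before the episode. Approximating the robust value to inverse polynomial accuracy is NP-hard for $\eta$-accurate sensors, already when $H=3$.*

## 5 Discussions

**Filter stability:** Theorem 1 is consistent with the result of Golowich et al. Filters that use the same transition kernels still forget their initial beliefs. In our construction, the opponent's kernels themselves depend on the distant past.

**Samples and computation:** The sample bound of Theorem 3 holds for every sensor, and total variation satisfies its Lipschitz condition (Li et al. 2022). In that case polynomially many samples determine a good policy, although finding it is PSPACE-hard.

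**Errors and erasures:** A sensor that is right 99% of the time gives a hard problem if its errors cannot be recognized. A sensor that certifies the state 1% of the time gives a quasi-polynomial one.

**Open cases:** The lower bounds are worst-case statements. For delay $2$ and for perturbations fixed in advance we prove only NP-hardness, and do not determine the exact complexity.

## 6 Related Work

For fully observed RMDPs, Shi et al. (2023) obtain near-optimal sample bounds with a generative model. Appel and Kosoy (2025) and Liu et al. (2026) study online play against the opponent.

For RPOMDPs, Bovy et al. (2024) compare the possible semantics, and Latha et al. (2026) give reductions to and from partially observable games. The hardness that RPOMDPs inherit from ordinary POMDPs relies on uninformative sensors. Liu and Zhang (2023) extend quasi-polynomial planning to observable games, assuming that beliefs given the common information do not depend on the players' strategies. Theorem 1 shows that observability alone is insufficient, even in zero-sum games with one fully informed player.

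Our formula games are games against nature (Papadimitriou 1985), and the hidden random clause comes from Papadimitriou and Tsitsiklis (1987). Their clause stays hidden for the whole episode. To our knowledge, the new ingredient is to make the opponent rewrite the information into a fresh, accurately observed token at every step.

Games with an information lag go back to Scarf and Shapley (1957). Varaiya and Walrand (1978) found a structural difference between one-step and longer delays in team problems. Certifying sensors resemble the revelations of Belly et al. (2025). McMahan et al. (2024) prove NP-hardness of defense against observation attacks that may hide the state throughout, whereas Theorem 5 allows only rare attacks. Theorem 2(b) adapts the bound on the range of robust values used by Shi et al. Theorem 6 draws on the hardness of games with imperfect recall (Koller and Megiddo 1992).

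## 7 Conclusion

An accurate sensor does not make robust planning tractable, however small the fixed radius of the mismatch. Efficient learning needs more structure. Certifying readings give a quasi-polynomial algorithm, and constraints that allow contamination give an approximation scheme.

## Appendix A: Proofs for Lemmas

### A.1 Proof for Lemma 1

Against a fixed opponent, the expected reward is linear in the realization plan. So $W^\pi(s)$ is a minimum of linear functions and is concave. It can be evaluated by backward induction over pairs of an agent history and a state. Both objectives can therefore be maximized by the ellipsoid method over the polytope of plans.

A policy consists of an action law $\pi(\cdot\mid o)$ for each first reading, together with continuations $\pi^{oa}$. Its value at $b$ is
$$\sum_{o,a}\pi(a\mid o)\Big[\sum_s b^o(s)r(s,a)+\min_{(q_s)}\Big\langle\sum_s b^o(s)q_s,\;W^{\pi^{oa}}\Big\rangle\Big].$$
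The inner product is linear in $(q_s)$ and concave in the plan of $\pi^{oa}$. Maximizing over each continuation and applying the minimax theorem gives (1). ∎

### A.2 Proof for Lemma 2

Fix a strategy that always wins. For moves consistent with it, define
$$\alpha_h(j)=\mathbb E\Big[\prod_{t=h}^{H-1}d_t(j,z_t)\;\Big|\;z_1,\dots,z_{h-1}\Big],$$
where later moves follow the strategy and fair coins. Then
$$\alpha_1=0,\qquad\alpha_H=1,\qquad\alpha_h(j)=\mathbb E_{z_h}\big[d_h(j,z_h)\,\alpha_{h+1}(j)\big].\tag{2}$$

The policy ignores the displayed $c$, makes true reports, and follows the strategy in player rounds. With fresh randomness it bets on clause $j$ with probability $\alpha_h(j)/m$, and otherwise does not bet. Put $\Lambda_h=\frac1m\sum_j\alpha_h(j)\chi_j$.

**Step 1: the worst case for the old token.** Fix $h<H$ and condition on the full history through $a_h$. Let $G(c,y)$ be the mean of $r_{h+1}^{\rm old}$ if the next state is $(c,y,x')$. It does not depend on $x'$.

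The number $G(c,\bot)$ is independent of $c$ and is at most $2$. For $y\neq\bot$ we have $G(c,y)\ge2$. By part 1 of Assumption 1, every allowed transition therefore gives mean at least
$$(1-u)\,G(a_h,x_h)+u\,G(a_h,\bot).$$
To bound the mean of $r_h^{\rm new}+r_{h+1}^{\rm old}$ from below, we may thus generate $(c_{h+1},y_{h+1})$ as in the reference process.

**Step 2: the bets cancel.** Now condition only on the history through $s_h$ and $\tilde y_h$. This fixes $x_h=x$, $\phi_h$ and $\alpha_h$, but not $\tilde x_h$. Let $e=(\tilde x_h,\tilde y_{h+1})$. Bayes' rule gives
$$\bar{\mathbb P}(\tilde x_h\mid x_h=x)=n\,\bar{\mathbb P}(\tilde x_h)\,b_h(x),\qquad\bar{\mathbb P}(e,\;y_{h+1}=x\mid x_h=x)=n\,\bar{\mathbb P}(e)\,b'_{h+1}(x).$$
The posterior factors cancel the denominators in the rewards. So the bet term of $r_h^{\rm new}$ has mean $\beta\phi_hn\Lambda_h(x)$, and the bet term of $r_{h+1}^{\rm old}$ has mean
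$$-\beta\phi_h\frac nm\sum_j\chi_j(x)\sum_e\bar{\mathbb P}(e)\,d_h(j,z_h)\,\alpha_{h+1}(j)=-\beta\phi_hn\Lambda_h(x).$$
The equality uses (2) and the fact that $\tilde x_h$ is uniform under $\bar{\mathbb P}$. At depth $H$ we have $\Lambda_H=\operatorname{sgn}/m$, so the bet term of $r_H^{\rm new}$ also has mean zero.

**Step 3: the scores.** The score terms in $r_h^{\rm new}+r_{h+1}^{\rm old}$ are invariant under permutations of $X$, and so are the sensor channels. Their conditional mean is therefore the same for every $x$, and equals their reference mean. The same holds for $r_H^{\rm new}$, while $r_1^{\rm old}$ is constant. Summing gives at least $B$. ∎

### A.3 Proof for Lemma 3

Let $\psi_h=\sum_jv_h(j)\chi_j$, so that $|\psi_h|\le1$. Let $I(y)=1$ if $y=\bot$ or $u=0$, and $I(y)=0$ otherwise.

The opponent generates $(c_h,y_h)$ as in the reference process, and draws $x_h$ from the law $(1+\theta I(y_h)\psi_h)/n$. Part 2 of Assumption 1 allows this. The initial law has the same form.

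Call the resulting process $\mathbb P^\circ$. Through depth $h$, its density with respect to $\bar{\mathbb P}$ is
$$D_h=\prod_{t\le h}\big(1+\theta I(y_t)\psi_t(x_t)\big).$$
Put $\zeta=\theta H\le1/(1000K)$. Every subproduct of $D_h$ lies in $[1-\zeta,1+2\zeta]$. A ratio of two numbers in this interval lies in $[1-4\zeta,1+4\zeta]$, and we write $1\pm4\zeta$ for any such factor.

**Step 1: bets are almost fair.** All expectations in this step are conditional on the agent's readings and actions through depth $h\ge2$. This fixes $\psi_1,\dots,\psi_h$. Under $\bar{\mathbb P}$, the following three facts hold:

- The blocks $(x_{\le h-2},y_{\le h-1})$, $(x_{h-1},y_h)$ and $x_h$ are conditionally independent.
- The conditional laws of $x_h$ and $y_h$ are $b_h$ and $b_h'$.
- $\bar{\mathbb E}\,I(y_t)=1/\phi_t$ for $t=h-1$ and $t=h$.

When $u=0$, these facts remain true if $x_{\le h-2}$ is also given.

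Fix $j\ge1$. We have $\sum_x\chi_j(x)=0$ and $\sum_x\chi_j(x)\psi_t(x)=2v_t(j)$. Summing over $x_h$ gives
$$\mathbb E^\circ\frac{\chi_j(x_h)}{b_h(x_h)}=2\theta v_h(j)\,\frac{\bar{\mathbb E}[I(y_h)D_{h-1}]}{\bar{\mathbb E}D_h}=\frac{2\theta v_h(j)}{\phi_h}(1\pm4\zeta).\tag{3}$$

Next suppose $y_h=y\in X$. Then $x_{h-1}=y$, and $I(y)=\mathbb I[u=0]$ does not depend on $y$. Hence $D_h=(1+\theta I(y_{h-1})\psi_{h-1}(y))\,D'$, where
$$D'=D_{h-2}\big(1+\theta\,\mathbb I[u=0]\,\psi_h(x_h)\big)$$
involves only the other two blocks. Summing over $y$ gives
$$\mathbb E^\circ\frac{\chi_j(y_h)}{b'_h(y_h)}=2\theta v_{h-1}(j)\,\frac{\bar{\mathbb E}[I(y_{h-1})D']}{\bar{\mathbb E}D_h}=\frac{2\theta v_{h-1}(j)}{\phi_{h-1}}(1\pm4\zeta).\tag{4}$$

Suppose that the reports at depths $h-1$ and $h$ are true. Since $v_h(j)=d_{h-1}(j,z_{h-1})v_{h-1}(j)$, the main terms of (3) and (4) cancel in the reward. Summing (3) over $j$ handles the final charge. The conditional mean of the bet terms at depth $h$ is therefore at most
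$$16\beta\theta\zeta-g\,\mathbb I[h=H,\ v_H\ne0].\tag{5}$$

**Step 2: false reports are costly.** Let $b^\circ$ be the posterior of $x_h$ under $\mathbb P^\circ$. Entrywise $b^\circ=b_h(1\pm4\zeta)$, so $\|b^\circ-b_h\|_2\le4\zeta$. Consider reporting $b\ne b_h$, and let $\Delta=\|b-b_h\|_2\ge1/K$. The loss in expected score is
$$\|b^\circ-b\|_2^2-\|b^\circ-b_h\|_2^2\ge\Delta(\Delta-8\zeta)\ge\frac1{2K^2}.$$
The same bound holds for $b'$.

The score terms that true reports would have earned have expected total $B$ under $\mathbb P^\circ$. This follows from the symmetry argument in Step 3 of Section A.2.

**Step 3: summation.** Let $F$ count the depths with a false report. Bound (5) is unavailable at no more than $2F$ depths. At each of them the bet terms are at most $3\beta K^2=1/(8K^2)$. There are no bets at depth $1$. The expected reward is therefore at most
$$B-\frac{\mathbb E^\circ F}{4K^2}+16\beta\theta\zeta H-g\,\mathbb P^\circ(F=0,\ v_H\ne0).$$
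We have $1/(4K^2)\ge g$ and $16\beta\theta\zeta H\le0.016g$. So this is at most $B+0.016g-g\,\mathbb P^\circ(\mathsf{Win}^c)$.

Finally, $D_H\ge1-\zeta$ gives $\mathbb P^\circ(\mathsf{Win}^c)\ge1-\operatorname{win}(\pi)-0.001$. ∎

## Appendix B: Proofs for Theorems

### B.1 Proof for Theorem 2

**(a)** Run $R$ copies of the construction in sequence, and record their rewards in a counter instead of paying them. The counter is part of the state and is displayed exactly.

Each copy begins with a nominally uniform token. Lemma 2 allows any law for this token, and the opponent can produce the law needed in Lemma 3 because $\theta\le\rho$.

Since $u=0$, the state at depth $h+1$ always contains $a_h$ and $x_h$. On leaving that depth, add $r_h^{\rm new}+r_{h+1}^{\rm old}$ to the counter. One extra depth at the end of each copy adds $r_H^{\rm new}$ and the constant $r_1^{\rm old}$. Round each addition to the nearest multiple of $g/(100H)$.

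The counter has polynomially many values when $R$ is polynomial. The opponent cannot tamper with its update, because perturbations preserve supports. At depth $h$, the counter depends only on earlier copies, past actions and $x_{\le h-2}$, so the last sentence of Lemma 3 applies. The bound $\operatorname{win}(\pi)\le1/2$ for no-instances also holds with this extra information, by the same simulation.

Condition on the earlier copies. In a yes-instance, the policy of Lemma 2 makes the mean increment of the next copy at least $B-0.01g$. In a no-instance, the opponent of Lemma 3 makes it at most $B-0.47g$. Increments are $O(H)$ in absolute value.

Call the run successful if the final counter is at least $R(B-g/4)$. By Azuma's inequality, some $R=O(H^2g^{-2}\log(2/\delta))$ makes the success probability at least $1-\delta/2$ in the first case and at most $\delta/2$ in the second.

Append a deterministic, exactly observed tail that pays $1$ per step after success and $0$ otherwise. Make it at least a $1-\delta/2$ fraction of the total horizon. This gives the claimed gap.

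**(b)** Let $L=\lceil4/(u\delta)\rceil$. If $H\le L$, apply Lemma 1. Otherwise split the depths into at most $2H/L$ blocks of length at most $L$.

Fix a block and discard all later rewards. Let $\overline U_h$ and $\underline U_h$ be the maximum and minimum of its value function over distributions at depth $h$. In (1), the opponent can use $(1-u)P(s,a)+u\nu$, where $\nu$ attains $\underline U_{h+1}$. Convexity and homogeneity give
$$\overline U_h\le1+(1-u)\overline U_{h+1}+u\,\underline U_{h+1}.$$
Also $\underline U_h\ge\underline U_{h+1}$, since rewards are nonnegative. Hence $\overline U_h-\underline U_h\le1/u$.

At the first depth of the block, the minimax theorem gives $\underline U_h=\max_\pi\min_sW^\pi(s)$. Compute such a policy for each block by Lemma 1, and play them in sequence. Up to numerical error, this earns at least the sum of the block minima.

Backward induction in (1) shows that $\widetilde V^*$ is at most the sum of the block maxima. The difference is at most $2H/(Lu)\le\delta H/2$, which leaves $\delta H/2$ for numerical error. ∎

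### B.2 Proof for Theorem 3

**Step 1: estimation.** Let $\widehat P$ be the empirical kernel. For a fixed policy, the worst-case values obey a backward recursion over agent histories and states, and lie in $[0,H]$. Replacing $P$ by $\widehat P$ changes each step of this recursion by at most $H(1+\lambda)\max_{s,a}\|P(s,a)-\widehat P(s,a)\|_1$.

With $t$ samples per pair, Hoeffding's inequality and a union bound over pairs and subsets of states show that this maximum is $O(\sqrt{(S+\log(SA/\delta'))/t})$ with probability at least $1-\delta'$. At the stated sample size, all robust policy values are thus accurate to $\epsilon/4$. It remains to find an $\epsilon/2$-optimal policy for $\widehat P$, which Lemma 1 can do for any sensor.

**Step 2: planning with certificates.** Let $L=\lceil\gamma^{-1}\ln(4H^2/\epsilon)\rceil$. Modify the game by revealing the state whenever $L$ consecutive depths pass without a certificate or revelation. This cannot lower the value.

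Against any opponent, a revelation occurs with probability at most $H(1-\gamma)^L$. A policy for the modified game can be used in the original game by acting arbitrarily once it needs a revelation. This loses at most $H^2(1-\gamma)^L\le\epsilon/4$.

After a certificate or revelation, only one state is compatible with the agent's history. Replacing the continuation by an optimal policy for that state cannot decrease the worst-case value. So the modified game has an optimal policy that restarts at each such moment.

Compute the restart policies backward in depth, and finally the policy that starts from $\mu$. Each requires the concave maximization of Lemma 1 on a tree of depth at most $L+1$, with previously computed guarantees at the leaves. Solving each problem to error $\epsilon/(4(H+1))$ adds at most $\epsilon/4$. ∎

### B.3 Proof for Theorem 4

For delay $1$, set $W=0$ at depth $H$. At earlier depths define
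$$W(s,a)=\max_{\pi}\min_{q\in\mathcal C(P(s,a))}\sum_{s',a'}q(s')\,\pi(a')\,\big[r(s',a')+W(s',a')\big],$$
where $\pi$ ranges over action distributions. The agent knows $(s,a)$ when it chooses $a'$, so it can play the maximizer and guarantee $W$.

An opponent that always plays the minimax $q$ makes $q$ the conditional law of $s'$ given the agent's information. It therefore holds the agent to $W$. The value is $\max_a\sum_s\mu(s)[r(s,a)+W(s,a)]$, which is computable in polynomial time.

For delay $2$, apply the construction of Section 3.2 to a SAT instance, with no coin rounds. In the reference process, $s_1,\dots,s_{h-2}$ reveal nothing about $x_{h-1}$ or $x_h$, or about the random erasures at depths $h-1$ and $h$.

There is thus only one possible report. The vector $b_h$ is uniform. For $h\ge2$, $b'_h$ has mass $u$ at $\bot$ and is uniform elsewhere. The proof of Lemma 2 applies with $\tilde x_h$ and $\tilde y_h$ constant. The three facts in Step 1 of Section A.3 also hold, so Lemma 3 applies. The value is at least $B$ for a satisfiable formula, and at most $B-0.98g$ otherwise. ∎

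### B.4 Proof for Theorem 5

Start from a formula game. A state is $(\kappa,\omega,i,y)$. The coordinates $\kappa\in\mathbb Z_3$, $\omega\in\{\pm1\}$ and $i\in[m]$ are drawn uniformly and independently at each depth. The coordinate $y\in[m]\cup\{\bot\}$ starts at $\bot$.

An action is $(\hat\kappa,\hat\omega,j,z)$ with $j\in\{0,\dots,m\}$. We require $z=\hat\omega$ in coin rounds and $j=0$ at depth $1$. Let $e=\hat\kappa-\kappa\in\mathbb Z_3$. The next value of $y$ is $i$ if $e=1$ and $d_h(i,z)=1$, and is $\bot$ otherwise.

With $\beta=(1-2\eta)/4$, the reward before rescaling is
$$\mathbb I[e=0]\big(1+\mathbb I[\hat\omega=\omega]\big)+\beta\,\mathbb I[e=1,\,i=j]-\frac\beta\eta\,\mathbb I[e\ne0,\,\hat\omega=\omega,\,y=j]-\frac\beta m\,\mathbb I[h=H,\,e=1].$$
A report $(\hat\kappa,\hat\omega)$ is *true* if it copies the reading. Put $B=2(1-\eta)H$.

**Yes-instances.** Take $\alpha_h$ from (2), and set $d_H=1$, $\alpha_{H+1}(j)=1$ and $\alpha_h(\bot)=0$. The agent reports truly and follows the winning strategy. It chooses $j$ with probability $w_h(j)/m$, where $w_h(j)=d_h(j,z_h)\alpha_{h+1}(j)$ and $w_h(\bot)=0$. This is allowed at depth $1$ because $\alpha_1=0$.

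We claim that from depth $h$, given $y$ and before the other coordinates are drawn, the agent earns at least
$$2(1-\eta)(H-h+1)-\frac\beta m\,\alpha_h(y).$$
The proof is by backward induction. The charge at depth $H$ supplies the case $h=H+1$.

Given the state and the reading, the second reward term has mean $(\beta/m)\mathbb I[e=1]w_h(i)$. This cancels the $\alpha_{h+1}$ term of the continuation.

Let $w_h^\omega$ be the value of $w_h$ when $\hat\omega=\omega$. The first and third reward terms sum to $2$ if the reading is correct. Otherwise their mean is at least $-\beta w_h^\omega(y)/(\eta m)$. Their overall mean is thus at least $2(1-\eta)-\beta w_h^\omega(y)/m$. Averaging over $\omega$ and using (2) proves the claim. Hence the value is at least $B$.

**No-instances.** At each depth, the opponent lies with probability $\eta$, independently of everything else. A lie displays:

- the correct $\omega$;
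- $\kappa+1$ if $v_h(i)=1$, and $\kappa+2$ otherwise;
- an independent draw of $(i,y)$ from its conditional law given the agent's earlier readings and actions.

Given that history, a false reading has the same law as a correct one, and is independent of the real $(i,y)$. So after seeing the reading, the agent assigns probability $\eta$ to a lie. Conditional on a lie, $(i,y)$ keeps its prior law.

After a true report, the first reward term has mean $2(1-\eta)$. For $j\ge1$ we also have
$$\Pr(e=1,\,i=j)=\frac{\eta\,v_h(j)}m,\qquad\Pr(y_{h+1}=j)=\frac{\eta\,v_{h+1}(j)}m .$$
If the reports at depths $h-1$ and $h$ are both true, the second and third reward terms therefore have total mean zero. After a true report at depth $H$, the last term has mean at most $-g'\,\mathbb I[v_H\ne0]$, where $g'=\beta\eta/m^2$.

A false report lowers the mean of the first term by at least $\min\{1-\eta,\,2-4\eta\}\ge4\beta$. It affects the bounds above at two depths, and the other terms sum to at most $\beta$ at each. Its net cost is thus at least $2\beta\ge g'$.

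The $\omega_h$ are fair coins, displayed correctly. In a no-instance, a false report or an unsatisfied clause therefore occurs with probability at least $1/2$. The value is at most $B-g'/2$. ∎

### B.5 Proof for Theorem 6

We pay the agent to remember a question that the opponent's later transitions cannot see.

**Step 1: the model.** A question $e$ is drawn uniformly from a finite set. The initial state is either the *audit* state or the *test* state labelled $e$, each with probability $1/2$. Nominally, audit states keep their type and label. Test states lead to test states, which carry no label at depths $2$ and $3$.

Test states are read exactly. An audit state is misread with probability $\eta$. At depth $1$ it then appears as the test state with the same label, and later as a uniform test state of its layer. The agent thus always learns $e$.

Its only decision is to name a question $\hat e$ at depth $3$. An audit state labelled $e'$ pays $(1+\mathbb I[\hat e=e'])/2$. A test state $s$ pays $\beta(1-t(\hat e,s))$, where $|t|\le1$ and $\beta=(1-u)^2\eta^3/(16S^2)$.

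**Step 2: naming $e$ is optimal.** Take a best response to the policy $\hat e=e$. We may assume that it moves no mass into an audit state other than the nominal successor. This is automatic when $u=0$.

When $u>0$, all nominal transitions below are deterministic, so each constraint set is exactly $\{(1-u)p+u\nu\}$. Moving the mass of $\nu$ from audit states to test states cannot raise the payoff. This holds first at depth $3$, where audit states pay at least $1/2$. It then holds at depth $2$, where they are worth at least $(1-u)/2>2\beta$.

Against this response, audit states carry the true label. Given any possible readings, the final state is an audit state with probability at least $(1-u)^2\eta^3/(2S^2)=8\beta$. Naming another question loses at least $4\beta$ on audit states and gains at most $2\beta$ on test states. So we have a saddle point, and the robust value is the worst-case payoff of naming $e$.

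**Step 3: the opponent's problem.** We use two NP-hard problems from Garey and Johnson (1979).

If $u=0$, reduce from Max Cut. A question is an edge $\{i,j\}$ with a sign $\tau$. Its test state moves uniformly to vertex $i$ or $j$. Each vertex moves to a uniform sign $\sigma$, and $t=\tau\sigma$.

The ball around a fair sign consists of the laws with mean in $[-a,a]$, for some constant $a>0$. Suppose vertex $i$ is given mean $x_i$. On the question $(\{i,j\},\tau)$, the largest mean of $t$ is
$$\tau(x_i+x_j)/2+a|x_i-x_j|/2 .$$
The average over questions is convex in $x$, so it is maximized with all $x_i=\pm a$. The maximum is $a^2$ times the largest fraction of edges in a cut.

If $u>0$, reduce from Exact Cover by 3-Sets. The questions are the $3\ell$ elements. Depth $2$ has $\ell$ test states, and the test states at depth $3$ are the given triples and a null state. Nominally, each initial test state moves to the first test state of depth $2$, and each test state of depth $2$ moves to the null state. Let $t(e,s)=1$ if $s$ is a triple containing $e$, and $0$ otherwise.

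The payoff is multilinear in the distributions $\nu$, so we may take them to be point masses. The opponent assigns a triple to each test state of depth $2$. From either initial state labelled $e$, it sends mass $u$ to one whose triple contains $e$, if there is one. This contributes $u^2$ times the covered fraction of elements to the expected total of $t$.

The other contributions are constant. The triple on the nominal route always covers three elements, and an audit state at depth $2$ sends its mass $u$ to a triple containing its label. We may assume that such a triple exists.

In both cases the robust value is an affine function of the optimum of the NP-hard problem, with a slope of inverse polynomial magnitude. ∎
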